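\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newenvironment{proof}{\par\noindent\textbf{Proof }}{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\AH}{\mathcal{A}_{\mathcal{H}}}
\newcommand{\LH}{\mathcal{L}_{\mathcal{H}}}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\co}{co}
\newcommand{\clco}{\overline{\co}\,}

\begin{document}

\title{Relaxed Lagrangian duality in convex infinite optimization:
a proof by reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
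\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Dinh, Goberna, L\'opez and
Volle that characterizes $\cH$-strong duality for convex programs with
infinitely many constraints. The known proof applies the biconjugation
theorem to a value function on the dual space. We replace this step by one
separation in $\R^n$ and a reflection through a nearly optimal point. The
same argument characterizes zero $\cH$-duality gap. The separation in $\R^n$
also yields the theorem on strong duality with a single multiplier, which
had been derived from a multiplier rule and a general minimax theorem.
\end{abstract}

\section{Introduction}

This note is concerned with the relaxed duality introduced by Dinh, Goberna,
L\'opez and Volle \cite{DGLV} for the \textit{convex infinite programming
problem}
\[
(\mathrm{P})\qquad \inf f(x)\quad\text{s.t.}\quad f_t(x)\le 0,\ \ t\in T.
\]
Here $f$ and the $f_t$ are proper convex functions on a real Hausdorff
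locally convex space $X$, and $T$ is an infinite set. We write $E$ for the
feasible set and $\alpha:=\inf(\mathrm{P})\in[-\infty,+\infty]$.

Let $\mathcal{F}(T)$ consist of the non-empty finite subsets of $T$, and fix
a non-empty family $\cH\subset\mathcal{F}(T)$. It is called
\textit{covering} if its union is $T$. Examples are $\mathcal{F}(T)$, the
family $\cH_1$ of singletons and, when $T=\N$, the family $\cH_{\N}$ of
initial segments. Denote by $\LH$ the set of \textit{Lagrangians}
\[
L_{H,\mu}:=f+\sum_{t\in H}\mu_tf_t,\qquad H\in\cH,\ \mu\in\R_+^H,
\]
where $0\times(+\infty)=0$. They define a dual problem and a subset of
$X^*\times\R$:
\[
(\mathrm{D}_{\cH})\quad \sup_{L\in\LH}\ \inf_XL,
\qquad\qquad
\AH:=\bigcup_{L\in\LH}\epi L^*.
\]

The main duality theorem of \cite{DGLV}, its Theorem 5.1, concerns covering
families. For a problem with lower semicontinuous data and $\alpha<+\infty$,
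it says that $\alpha=\max(\mathrm{D}_{\cH})$ exactly when $\AH$ and its
$w^*$-closed convex hull have the same trace on $\{0_{X^*}\}\times\R$, and
likewise for each linear perturbation of $f$. Earlier characterizations of
this kind are found in \cite{BGW,FLN} for the ordinary Lagrangian dual and in
\cite[Theorem 6.1]{DGV} for robust sums.

The difficulty is to show that $\clco\AH$ is large enough. The shortest
argument we know in the literature is that of \cite[Lemmas 5.1 and
5.2]{DGLV}, which appears for general suprema in \cite[Lemma 3.1(a)]{PA}. One
introduces the function $\varphi_{\cH}:=\inf_{L\in\LH}L^*$, computes its
conjugate by biconjugation on $X$, applies the biconjugation theorem again on
$(X^*,w^*)$, and compares $\AH$ with the epigraph and the strict epigraph of
$\varphi_{\cH}$. The second biconjugation relies on the Hahn--Banach theorem
in $X^*\times\R$, on the identification of the dual of $(X^*,w^*)$ with $X$,
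and on the removal of vertical hyperplanes in $X^*\times\R$.

The proof below needs neither $\varphi_{\cH}$ nor these three ingredients.
From the known proof it keeps only the fact that a closed proper convex
function on $X$ is the supremum of its continuous affine minorants. We regard
$\AH$ as a set of affine functions, so that the task is to approximate the
constant $\alpha$ on a given finite set $S\subset X$. Take a feasible $x_0$
with $f(x_0)\le\alpha+\varepsilon$. Separation in $\R^n$ gives $a\in\co\AH$
with $a\ge\alpha-\varepsilon$ on $S$ and on its mirror image $2x_0-S$. Since
$a$ is affine and $a(x_0)\le\alpha+\varepsilon$, the lower bound on the
mirror image is an upper bound on $S$, and the approximation is complete.

The tools are classical. Affine minorants were used in infinitely constrained
duality by Jeroslow \cite{Jer}, following joint work with Duffin. Lemma
\ref{lem:finite} is a finite form of Fan's minimax theorem \cite{Fan}, with
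the usual proof by separation (cf.\ \cite{BZ}). Reflection is the familiar
device for showing that a convex function bounded above near a point is also
bounded below there. A different way around vertical hyperplanes is due to
Simons \cite{Sim}. Our contribution is the combination of these tools in
Proposition \ref{prop:key}, which we have not seen elsewhere.

Section 2 proves two lemmas from the separation theorem, the only result of
convex analysis that we quote. Section 3 records the reducibility theorem
\cite[Theorem 3.1]{DGLV}; there we merely condense the original argument.
Section 4 proves the main theorem and then \cite[Theorems 5.2 and 5.3]{DGLV}.
Section 5 proves \cite[Theorem 6.1]{DGLV}. All five theorems keep their
original hypotheses and conclusions.

\section{Preliminaries}

The dual $X^*$ carries the weak$^*$ topology and $X^*\times\R$ the product
topology. We write $\co$ and $\overline{\co}$ for the convex and closed
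convex hulls, $\delta_E$ for the indicator function of $E$,
$h^*(x^*):=\sup_X(x^*-h)$ for the conjugate of $h$, and $\Gamma(X)$ for the
set of proper convex lower semicontinuous functions on $X$. Given
$\mathbb{A},\mathbb{B}\subset X^*\times\R$, one calls $\mathbb{A}$
\textit{$w^*$-closed convex regarding} $\mathbb{B}$ if
$(\clco\mathbb{A})\cap\mathbb{B}=\mathbb{A}\cap\mathbb{B}$, and
\textit{$w^*$-closed regarding} $\mathbb{B}$ if
$\overline{\mathbb{A}}\cap\mathbb{B}=\mathbb{A}\cap\mathbb{B}$.

\subsection{Affine functions and weak duality}

Identify $(x^*,r)\in X^*\times\R$ with the continuous affine function
$a=x^*-r$. This identification is linear. Since $r=-a(0)$ and
$\langle x^*,x\rangle=a(x)-a(0)$, the topology of $X^*\times\R$ becomes that
of pointwise convergence on $X$. The inequality $L^*(x^*)\le r$ means
$a\le L$, so
\[
\AH=\{a\text{ continuous affine}:\ a\le L\text{ for some }L\in\LH\}.
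\]
Every Lagrangian is at most $f$ on $E$. Hence $\inf_XL\le\alpha$ for all
$L\in\LH$ (weak duality) and, passing to convex combinations and pointwise
limits,
\begin{equation}\label{eq:weak}
a\le f\ \text{ on }E,\qquad\text{for all }a\in\clco\AH.
\end{equation}
Taking $\mu=0$ at feasible points and $\mu\to+\infty$ at the others, we also
get
\begin{equation}\label{eq:sup}
\sup_{(t,\mu)\in T\times\R_+}(f+\mu f_t)=f+\delta_E\ge\alpha.
\end{equation}
When $\cH$ is covering, every $f+\mu f_t$ belongs to $\LH$.

The point $(0_{X^*},-c)$ is the constant function $c$. Let $I$ and $J$ be the
sets of real constants belonging to $\AH$ and to $\clco\AH$, respectively.
Then $J$ is closed and, by \eqref{eq:weak},
\begin{equation}\label{eq:IJ}
I=\bigcup_{L\in\LH}\{c\in\R:c\le\inf\nolimits_XL\}
\ \subset\ J\ \subset\ \{c\in\R:c\le\alpha\}.
\end{equation}

\subsection{Two consequences of separation}

We use the separation theorem in two forms. A point outside a non-empty
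closed convex subset of $X\times\R$ is strictly separated from it by a
continuous linear functional \cite[Chapter I]{ET}. If $K\subset\R^n$ is
non-empty and convex and $p\notin K$, then some $w\neq0$ satisfies
$\langle w,u\rangle\le\langle w,p\rangle$ for all $u\in K$
\cite[Theorem 11.3]{Roc}.

The first lemma is a textbook fact \cite[Proposition I.3.1]{ET}, whose proof
we include for completeness.

\begin{lemma}\label{lem:minorant}
Let $h\in\Gamma(X)$, $x\in X$ and $c\in\R$ with $c<h(x)$. Then $a(x)>c$ for
some continuous affine $a\le h$.
\end{lemma}

\begin{proof}
Separating $(x,c)$ from $\epi h$ gives a continuous affine $b$ and
$\sigma\in\R$ such that $b(x)>\sigma c$ and $b(y)\le\sigma r$ for all
$(y,r)\in\epi h$. Letting $r\to+\infty$ shows that $\sigma\ge0$. If
$x\in\dom h$, then $\sigma c<\sigma h(x)$, so $\sigma>0$ and $b/\sigma\le h$.
As $\dom h\ne\emptyset$, this shows that $h$ has a continuous affine minorant
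$a_0$. For arbitrary $x$, take $a:=(b+\eta a_0)/(\sigma+\eta)$ with $\eta>0$
small.
\end{proof}

A family of functions is \textit{concave-like} if every convex combination of
two members is majorized by a member. Any convex set of functions has this
property.

\begin{lemma}\label{lem:finite}
Let $G$ be a concave-like family of real-valued convex functions on a
non-empty convex set $C\subset X$, and let $c\in\R$. Suppose that for each
$x\in C$ some $g\in G$ satisfies $g(x)>c$. Then, for any
$x_1,\dots,x_n\in C$, a single $g\in G$ satisfies $g(x_i)\ge c$ for all $i$.
\end{lemma}

\begin{proof}
Otherwise $(c,\dots,c)$ lies outside the non-empty convex set
\[
K:=\{(g(x_1),\dots,g(x_n)):g\in G\}-\R^n_+,
\]
so some $w\ne0$ satisfies $\sum_iw_iu_i\le c\sum_iw_i$ for all $u\in K$.
Since $K-\R^n_+=K$, we have $w\in\R^n_+$, and we may assume $\sum_iw_i=1$.
Then $g(\sum_iw_ix_i)\le\sum_iw_ig(x_i)\le c$ for every $g\in G$, contrary to
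the hypothesis.
\end{proof}

\section{$\cH$-reducibility}

For $H\in\mathcal{F}(T)$, let $(\mathrm{P}_H)$ be the problem with only the
constraints indexed by $H$, and let $(\mathrm{D}_H)$ be its dual
$\sup_{\mu\in\R^H_+}\inf_XL_{H,\mu}$. Write $(\mathrm{D})$ for
$(\mathrm{D}_{\mathcal{F}(T)})$. The problem $(\mathrm{P})$ is
\textit{$\cH$-reducible} if $\inf(\mathrm{P}_H)=\alpha$ for some $H\in\cH$,
and $(\mathrm{D})$ is \textit{$\cH$-reducible} if
$\sup(\mathrm{D}_H)=\sup(\mathrm{D})$ for some $H\in\cH$. Consider the
condition
\[
(\mathrm{R}_{\cH})\qquad \inf(\mathrm{P}_H)=\max(\mathrm{D}_H)\
\text{ whenever }H\in\cH\text{ and }\inf(\mathrm{P}_H)\in\R.
\]

\begin{theorem}[$\cH$-reducibility]\label{thm:red}
Suppose that $\alpha\in\R$. The statements\newline
$\mathrm{(i)}$ $(0_{X^*},-\alpha)\in\AH$,\newline
$\mathrm{(ii)}$ $\alpha=\max(\mathrm{D}_{\cH})$,\newline
$\mathrm{(iii)}$ $\alpha=\sup(\mathrm{D}_{\cH})$ and $(\mathrm{D})$ is
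$\cH$-reducible,\newline
$\mathrm{(iv)}$ $(\mathrm{P})$ is $\cH$-reducible,\newline
satisfy $\mathrm{(i)\Leftrightarrow(ii)\Rightarrow(iii)\Rightarrow(iv)}$.
Under $(\mathrm{R}_{\cH})$ all four are equivalent.
\end{theorem}

\begin{proof}
For $H\in\cH$ and $\mu\in\R_+^H$, weak duality gives
\[
\inf\nolimits_XL_{H,\mu}\le\sup(\mathrm{D}_H)\le\inf(\mathrm{P}_H)\le\alpha.
\]
Both (i) and (ii) say that the first term equals $\alpha$ for some $H$ and
$\mu$. Since
$\sup(\mathrm{D}_H)\le\sup(\mathrm{D}_{\cH})\le\sup(\mathrm{D})\le\alpha$,
statement (iii) says the same of the second term, and (iv) says it of the
third. If the third term equals $\alpha$, then $(\mathrm{R}_{\cH})$ provides
$\mu$ for which the first does too.
\end{proof}

\section{$\cH$-stable strong duality}

\begin{definition}
$\cH$-strong duality holds at $x^*\in X^*$ if
\[
(f+\delta_E)^*(x^*)=\min_{L\in\LH}L^*(x^*).
\]
$\cH$-stable strong duality means that this is so at every $x^*\in X^*$.
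\end{definition}

At $x^*=0_{X^*}$ the definition asks for some $L\in\LH$ with $\inf_XL=\alpha$.
Replacing $f$ by $f-x^*$ translates $\AH$ by $(-x^*,0)$, turns duality at
$x^*$ into duality at $0_{X^*}$, and preserves the hypotheses of the theorems
below. In their proofs we may therefore take $x^*=0_{X^*}$.

The next proposition is the step that replaces biconjugation on $X^*$.

\begin{proposition}[Reflection]\label{prop:key}
If $\cH$ is covering, $\{f;\,f_t,\,t\in T\}\subset\Gamma(X)$ and
$\alpha\in\R$, then $\alpha\in J$.
\end{proposition}

\begin{proof}
Let $S\subset X$ be finite and non-empty, and let $\varepsilon>0$. Choose
$x_0\in E$ with $f(x_0)\le\alpha+\varepsilon$. The Lagrangians $f+\mu f_t$
are finite at $x_0$, hence belong to $\Gamma(X)$. By \eqref{eq:sup} and Lemma
\ref{lem:minorant}, at each point of $X$ some member of $\AH$ exceeds
$\alpha-\varepsilon$. Lemma \ref{lem:finite}, with $C=X$ and $G=\co\AH$, now
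gives $a\in\co\AH$ such that
\[
a\ge\alpha-\varepsilon\quad\text{on }S\cup(2x_0-S).
\]
By \eqref{eq:weak}, $a(x_0)\le\alpha+\varepsilon$. As $a$ is affine,
\[
\alpha-\varepsilon\le a(y)=2a(x_0)-a(2x_0-y)\le\alpha+3\varepsilon
\qquad\text{for all }y\in S.
\]
Thus $\co\AH$ meets every neighborhood of the constant $\alpha$ in the
topology of pointwise convergence.
\end{proof}

We can now prove the main theorem, \cite[Theorem 5.1]{DGLV}.

\begin{theorem}[$\cH$-stable strong duality]\label{thm:main}
For a covering family $\cH$ and $x^*\in X^*$, the first of the following
statements implies the second:\newline
$\mathrm{(i)}$ $\cH$-strong duality holds at $x^*$;\newline
$\mathrm{(ii)}$ $\AH$ is $w^*$-closed convex regarding
$\{x^*\}\times\R$.\newline
When $\{f;\,f_t,\,t\in T\}\subset\Gamma(X)$ and $E\cap\dom f\neq\emptyset$,
the two statements are equivalent, and $\cH$-stable strong duality is
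equivalent to $\AH$ being $w^*$-closed and convex.
\end{theorem}

\begin{proof}
Take $x^*=0_{X^*}$, so that (ii) reads $I=J$.

$[\mathrm{(i)\Rightarrow(ii)}]$ If $\inf_XL=\alpha$ for some $L\in\LH$, the
first and last sets in \eqref{eq:IJ} coincide. Hence $I=J$.

$[\mathrm{(ii)\Rightarrow(i)}]$ We have $\alpha<+\infty$, because
$E\cap\dom f\ne\emptyset$. If $\alpha=-\infty$, weak duality gives
$\inf_XL=\alpha$ for every $L\in\LH$. Otherwise $\alpha\in J=I$ by
Proposition \ref{prop:key}, so $\alpha\le\inf_XL\le\alpha$ for some
$L\in\LH$.

The last assertion follows since the lines $\{x^*\}\times\R$ cover
$X^*\times\R$.
\end{proof}

\begin{example}
Feasibility, which supplies the center of the reflection, cannot be dropped.
Let $X=\R$, $f(x)=x$ and $f_t\equiv1$ for all $t$. The Lagrangians are the
functions $x\mapsto x+\mu$ with $\mu\ge0$, so $\AH=\{1\}\times\R$ is closed
and convex. Nevertheless $\alpha=+\infty$ and
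$\sup(\mathrm{D}_{\cH})=-\infty$.
\end{example}

\begin{remark}
Under the full hypotheses of Theorem \ref{thm:main}, the formula
$\epi(f+\delta_E)^*=\clco\AH$, on which the proof in \cite{DGLV} is based,
comes out as a by-product. One inclusion is \eqref{eq:weak}. For the other,
note that $r:=(f+\delta_E)^*(x^*)$ is never $-\infty$. When $r$ is finite,
Proposition \ref{prop:key} applied to $f-x^*$ puts $(x^*,r)$ in $\clco\AH$,
and this set is stable under addition of $\{0_{X^*}\}\times\R_+$.
\end{remark}

The countable case \cite[Theorem 5.2]{DGLV} follows at once.

\begin{corollary}[$\cH_{\N}$-stable strong duality]
Let $T=\N$, $\{f;\,f_k,\,k\in\N\}\subset\Gamma(X)$,
$E\cap\dom f\ne\emptyset$ and $x^*\in X^*$. Then
$\mathcal{A}_{\mathcal{F}(\N)}$ is $w^*$-closed regarding $\{x^*\}\times\R$
if and only if, for all large $m$,
\[
(f+\delta_E)^*(x^*)=\min_{\mu\in\R^m_+}
\Big(f+\sum_{k=1}^m\mu_kf_k\Big)^*(x^*).
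\]
\end{corollary}

\begin{proof}
Multipliers can be padded with zeros. So the displayed condition is
$\cH_{\N}$-strong duality at $x^*$, and the families $\cH_{\N}$ and
$\mathcal{F}(\N)$ have the same Lagrangians. These are stable under convex
combinations, so $\mathcal{A}_{\cH_{\N}}=\mathcal{A}_{\mathcal{F}(\N)}$ is
convex. Now apply Theorem \ref{thm:main}.
\end{proof}

We turn to \cite[Theorem 5.3]{DGLV}, where lower semicontinuity on $X$ is not
assumed. Its original proof applies the Slater multiplier rule to
$\sup_tf_t$ and then a general minimax theorem. Lemma \ref{lem:finite} and
the usual compactness argument produce the index and the multiplier together.
The use of concavity in $t$ is the one familiar from robust optimization
\cite{JL}.

\begin{theorem}[$\cH_1$-stable strong duality]\label{thm:H1}
Suppose that\newline
$\mathrm{(a)}$ every $f_t$ is finite on $\dom f$;\newline
$\mathrm{(b)}$ $T$ is a compact convex set in a locally convex space;\newline
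$\mathrm{(c)}$ $t\mapsto f_t(x)$ is concave and upper semicontinuous whenever
$x\in\bigcap_{t\in T}\dom f_t$;\newline
$\mathrm{(d)}$ some $\bar x\in\dom f$ satisfies $f_t(\bar x)<0$ for every
$t\in T$.\newline
Then $\cH_1$-strong duality holds at every $x^*\in X^*$, and
$\inf(\mathrm{P})=\max(\mathrm{D}_{\cH_1})<+\infty$.
\end{theorem}

\begin{proof}
Take $x^*=0_{X^*}$. By (d), $\alpha<+\infty$, and weak duality settles the
case $\alpha=-\infty$. Let $\alpha\in\R$. The functions $f+\mu f_t$ are
real-valued and convex on $C:=\dom f$. They form a concave-like family
because, for $s,t\in T$ and $\lambda,\nu\ge0$ not both zero,
\[
\lambda f_s+\nu f_t\le(\lambda+\nu)f_u\ \text{ on }C,
\qquad\text{where }u:=\frac{\lambda s+\nu t}{\lambda+\nu}\in T.
\]
By \eqref{eq:sup} and Lemma \ref{lem:finite}, the sets
\[
M(F,\varepsilon):=\{(t,\mu)\in T\times\R_+:\
f+\mu f_t\ge\alpha-\varepsilon\text{ on }F\},
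\]
with $F$ finite, $\bar x\in F\subset C$ and $0<\varepsilon\le1$, are
non-empty. Any finite intersection of them contains another one. They are
closed, since $(t,\mu)\mapsto\mu f_t(x)$ is upper semicontinuous on
$T\times\R_+$ for $x\in C$. By (b)--(d), the number
$\gamma:=-\max_{t\in T}f_t(\bar x)$ is positive, and the inequality at
$\bar x$ confines all these sets to the compact set
$T\times[0,(f(\bar x)-\alpha+1)/\gamma]$.

Hence they have a common point $(t,\mu)$. Then $f+\mu f_t\ge\alpha$ on $C$,
and so on $X$. By weak duality, $\inf_X(f+\mu f_t)=\alpha$.
\end{proof}

\section{Zero $\cH$-duality gap}

\begin{definition}
$\cH$-duality holds at $x^*\in X^*$ if
$(f+\delta_E)^*(x^*)=\inf_{L\in\LH}L^*(x^*)$.
\end{definition}

To obtain \cite[Theorem 6.1]{DGLV}, it suffices to replace $I$ by its closure
in the proof of Theorem \ref{thm:main}.

\begin{theorem}[Zero $\cH$-duality gap]
For $x^*\in X^*$, the first of the following statements implies the
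second:\newline
$\mathrm{(i)}$ $\cH$-duality holds at $x^*$;\newline
$\mathrm{(ii)}$ $(\clco\AH)\cap(\{x^*\}\times\R)
=\overline{\AH\cap(\{x^*\}\times\R)}$.\newline
They are equivalent when $\cH$ is covering,
$\{f;\,f_t,\,t\in T\}\subset\Gamma(X)$ and $E\cap\dom f\ne\emptyset$.
\end{theorem}

\begin{proof}
Take $x^*=0_{X^*}$ and put $\beta:=\sup(\mathrm{D}_{\cH})\le\alpha$. Then (i)
reads $\beta=\alpha$ and (ii) reads $J=\overline I$. As $J$ is closed,
\eqref{eq:IJ} gives
\[
\{c\in\R:c\le\beta\}=\overline I\subset J\subset\{c\in\R:c\le\alpha\}.
\]

$[\mathrm{(i)\Rightarrow(ii)}]$ If $\beta=\alpha$, all these sets coincide.

$[\mathrm{(ii)\Rightarrow(i)}]$ Here $\alpha<+\infty$. If $\alpha=-\infty$,
then $\beta=\alpha$. Otherwise Proposition \ref{prop:key} gives
$\alpha\in J=\overline I$, that is, $\alpha\le\beta$.
\end{proof}

\end{document}
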